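\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem}
\usepackage{microtype}
\usepackage[dvipsnames]{xcolor}
\usepackage[numbers,sort&compress]{natbib}
\usepackage[colorlinks=true,allcolors=MidnightBlue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\Y}{\mathcal Y}
\newcommand{\DeltaY}{\Delta_{\Y}}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\Bayes}{\mathcal B}
\newcommand{\Vopt}{\mathcal V^{\star}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Negative Type Decides Argmax Consistency of\\
Convex Margin Losses at Full Support: A Metric\\
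Classification and an Edit-Distance Counterexample}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The structured support vector machine can be inconsistent under argmax decoding even when every output has positive probability.
We ask when some other convex margin loss avoids this failure, allowing every convex surrogate that succeeds on linearly separable data.
A finite metric admits such a surrogate, for itself and for each of its cost-sensitive tilts, if and only if it has negative type.
No tilts are needed for invariant surrogates on homogeneous output spaces.
The negative direction rests on a local obstruction: a distribution whose Bayes set equals its support, with the loss nondegenerate and not of negative type on that set.
Near such a distribution, the worst-case regret of exactly optimal scores is bounded below by a positive constant independent of the surrogate.
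We find this obstruction, without any tilt, in edit distance on strings of a fixed length, in Cayley distance on permutations, and in almost all large random symmetric cost matrices.
For these tasks, no convex margin loss on unrestricted scores satisfies a comparison inequality under argmax decoding, even over full-support distributions with a unique Bayes output.
\end{abstract}

\section{Introduction}

A score-based structured predictor assigns a number $v_y$ to each output $y$ in a finite set $\Y$ and returns a maximizer.
The scores are usually trained with a convex loss that rewards a large gap between the observed output $x$ and its competitors.
The standard example is the structured support vector machine (SSVM) \citep{taskar2004,tsochantaridis2005}, which for a task loss $L$ uses
\[
  \max_{y\in\Y}\bigl\{L(y,x)+v_y-v_x\bigr\}.
\]

Nowak-Vila, Rudi, and Bach \citep{nowak2022} proved that the SSVM is Fisher consistent only for very special metrics, and asked how it can be corrected.
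Fei and Luo \citep{fei2026} then showed that argmax decoding fails even for many of those metrics.
They separated two kinds of failure.
On trees, errors require outputs of probability zero.
On the Hamming cube and on unbalanced complete bipartite graphs, errors occur at full support.
It is natural to blame the second kind on the particular form of the SSVM.
Indeed, the max-min margin loss is described in \citep[Section~4.3]{nowak2022} as argmax consistent for all tasks.

We show that no universal correction exists, and identify the geometry that decides whether a correction is possible.
Call $L$ of \emph{negative type} if $L(y,x)=|a_y-a_x|^2$ for some Euclidean points $a_y$.
For such losses a known quadratic construction removes all full-support failures.
Our main result is a converse that applies to every convex margin loss, with no smoothness assumption and no prescribed algebraic form.

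We prove the following.
\begin{enumerate}[leftmargin=2.2em]
  \item \emph{An exact local criterion.} Suppose that the Bayes set of a distribution equals its support $B$, and that $L$ is nondegenerate on $B$. Some convex margin loss is consistent at all nearby full-support distributions exactly when $L$ has negative type on $B$. Otherwise there is a regret lower bound common to all of them (Theorem~\ref{thm:obstruction} and Corollary~\ref{cor:local}).
  \item \emph{A classification of all finite metrics.} Every cost-sensitive tilt of a metric has a convex margin loss that is consistent at full support if and only if the metric has negative type (Theorem~\ref{thm:metric}).
  \item \emph{Classifications for a single task.} Negative type is also the exact condition for balanced tasks with the minimal score space, and for invariant surrogates on homogeneous tasks (Theorem~\ref{thm:balanced}). For surrogates that penalize every competitor at the zero score, such as the conditional random field loss, we classify all symmetric tasks on all score spaces containing the loss (Theorem~\ref{thm:active}).
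  \item \emph{Counterexamples for all margin losses at once.} They include fixed-length edit distance, Cayley distance, the graphs $K_{m,n}$ with $m,n\ge3$, and typical symmetric cost matrices (Section~\ref{sec:examples}).
\end{enumerate}

An arbitrary surrogate has no formula from which to compute a bad distribution.
We locate one variationally, by maximizing a perturbation of the quadratic form of $L$ over a convex set built from the surrogate Bayes risk.
The Lagrange condition and the margin property then force the predicted output to be scarcely better than a random guess from $B$.

\paragraph{Related work.}
The closest results are those of \citep{nowak2022,fei2026}, which concern specific polyhedral surrogates and extend the multiclass analysis of Liu \citep{liu2007}.
The max-min margin loss is studied in \citep{fathony2018,nowak2020}. The consistency theorem of \citep{nowak2020} exhibits one correctly decoded minimizer, and its comparison inequality has an extra hypothesis on $L$.
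Consistency is available for every task if one gives up the margin property \citep{lee2004,ciliberto2016} or replaces argmax by a loss-dependent decoder \citep{blondel2019,finocchiaro2024}.
Long and Servedio \citep{long2013} showed that consistent surrogates can fail on separable data; see \citep{zhang2020,mao2024} for later work on combining the two requirements.
An earlier impossibility theorem for all convex surrogates with a prescribed decoder concerns sorting in ranking problems \citep{calauzenes2012}.

Our positive direction uses a Fenchel--Young loss \citep{blondel2020} generated by Rao's quadratic entropy \citep{rao1982}.
It is a form of the SparseMAP loss \citep{niculae2018}, is related to the losses of \citep{mensch2019}, and is not claimed as new.
The use of an indefinite quadratic form in the negative direction is inspired by Chetaev's instability method and by the role of definiteness in population games \citep{hofbauer2009}.
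We know of no earlier result showing that negative type is necessary for full-support consistency of general convex margin losses.

\section{Setting and properties of margin surrogates}

Let $k=|\Y|\ge2$.
Throughout, $L$ is a symmetric matrix indexed by $\Y$, zero on the diagonal and positive elsewhere.
A \emph{tilt} of $L$ is a task in which predicting $y$ when the truth is $x$ costs
\[
  L(y,x)+\kappa_y-\kappa_x,
\]
where $\kappa\in\R^\Y$ is such that this cost is positive for all $y\ne x$.
Tilts express, for example, unequal false-positive and false-negative costs in the Hamming loss, or unequal insertion and deletion costs in edit distance.
The choice $\kappa=0$ gives $L$ itself.
For $q\in\DeltaY$, put
\[
  \ell_q=Lq+\kappa,\qquad
  r_q(y)=\ell_q(y)-\min_z\ell_q(z),\qquad
  \Bayes(q)=\{y:r_q(y)=0\}.
\]
Thus $r_q(y)$ is the conditional regret of predicting $y$.

We write $|\cdot|$ for the Euclidean norm.
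For $B\subseteq\Y$, let $T_B$ be the space of vectors supported on $B$ with coordinate sum zero, and let $T=T_\Y$.
The loss has \emph{negative type on $B$} if $\delta^\top L\delta\le0$ for all $\delta\in T_B$.
By Schoenberg's theorem \citep{schoenberg1938}, this holds exactly when $L$ restricts to a squared Euclidean distance on $B$.
Hamming, Kendall, and tree metrics have negative type \citep{deza1997}.
The loss is \emph{nondegenerate on $B$} if its bilinear form on $T_B$ is nondegenerate.

\subsection{The class of surrogates}

A \emph{score space} is a linear subspace $V\subseteq\R^\Y$ containing
\[
  V_{\min}=\operatorname{span}\bigl(\{\one\}\cup\{\ell_q:q\in\DeltaY\}\bigr).
\]
Unrestricted scores, as in \citep{nowak2022,fei2026}, correspond to $V=\R^\Y$.
Smaller spaces describe factorized models over which the loss decomposes.

A \emph{margin surrogate} is a function $S:V\times\Y\to[0,\infty)$, convex in its first argument, such that
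\begin{enumerate}[label=(M\arabic*),leftmargin=3.2em]
  \item $S(v+u,x)\le S(v,x)$ whenever $u,v\in V$ and $x\in\argmax u$;
  \item $S(v,x)\to\infty$ as $\max_yv_y-v_x\to\infty$.
\end{enumerate}
By (M1), adding a constant to all scores does not change $S$.
Examples are the margin- and slack-rescaled SSVMs, the restricted max-margin and max-min margin losses, the Weston--Watkins loss, the conditional random field (CRF) and softmax-margin losses, and SparseMAP.
The surrogate may depend on the task in any way.

Write $s(v)=(S(v,x))_{x\in\Y}$ and
\[
  R_q(v)=\ip{q}{s(v)},\qquad H(q)=\inf_{v\in V}R_q(v),\qquad
  \Vopt(q)=\argmin_{v\in V}R_q(v).
\]
We call $S$ \emph{$\eps$-accurate} on a set $K$ of full-support distributions if
\[
  q\in K,\quad v\in\Vopt(q),\quad y\in\argmax v
  \qquad\Longrightarrow\qquad r_q(y)\le\eps.
\]
It is \emph{consistent at full support} if it is $0$-accurate on all of them.
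This is the set-valued notion of \citep{fei2026}.
Corollary~\ref{cor:comparison} gives a consequence that involves no ties.

Conditions (M1) and (M2) follow from a basic learning requirement, a version of the realizable consistency of \citep{long2013}.
Consider finitely many examples, each given by a linear map $\Psi_i:\R^d\to V$, an output $x_i$, and a weight $\omega_i>0$.
A parameter $w$ \emph{separates} them if $\argmax\Psi_iw=\{x_i\}$ for all $i$.
Say that $S$ \emph{fits separable data} if, whenever a separating parameter exists, every $w$ whose value $\sum_i\omega_iS(\Psi_iw,x_i)$ is sufficiently close to the infimum is separating.

\begin{proposition}[Separable data force the margin conditions]
\label{prop:separable}
Every convex $S:V\times\Y\to[0,\infty)$ that fits separable data is a margin surrogate.
\end{proposition}

\begin{proof}
Fix $x$ and let $O=\{v\in V:\argmax v=\{x\}\}$, which contains $-\ell_{e_x}$.
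Put $f=S(\cdot,x)-\inf_vS(v,x)$.
A single example with a surjective map $\Psi$ shows that $f$ is bounded away from zero outside $O$.
Rescale so that $f\ge8$ there, and choose $w\in O$ with $f(w)\le1$.

Suppose $v_z-v_x=m>0$, and put $b=w_x-w_z$ and $\tau=b/(b+m)$.
The vector $(1-\tau)w+\tau v$ ties $x$ with $z$, so convexity gives $8\le1+\tau f(v)$.
Hence $f(v)\ge7m/b$, which proves (M2).

A finite convex function that does not tend to infinity along a ray is nonincreasing in that direction from every point \citep[Theorem~8.6]{rockafellar1970}.
Since the closure of $O$ is $\{u\in V:x\in\argmax u\}$, failure of (M1) would give $u\in O$ with $f(tu)\to\infty$ as $t\to\infty$.
Let $\mu=\inf_{t\in\R}f(tu)$ and choose $t_1$ with $f(t_1u)\le\mu+1$.
Take three examples with output $x$, weights $1,1,\omega$, and scores
\[
  M\alpha u,\qquad \beta w,\qquad(\alpha-\beta)w,
\]
where $(\alpha,\beta)$ is the parameter and $M>0$.
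The separating parameters are those with $\alpha>\beta>0$.
If one of them has value at most $\mu+7$, then $M\alpha$ is bounded by a constant independent of $M$, so $\beta=O(1/M)$.
For large $M$ this gives $f(\beta w)>7$, because $f(0)\ge8$, and the value exceeds $\mu+7$ after all.
Fix such an $M$.
For small $\omega$, the parameter $(t_1/M,1)$ has value at most $\mu+3$.
No nearly optimal parameter is then separating, a contradiction.
\end{proof}

\subsection{Optimal scores}

The proof of the obstruction uses two facts about minimizers.

\begin{lemma}[Minimizers and supergradients]
\label{lem:regularity}
Let $S$ be a margin surrogate, and consider scores modulo constants.
On any compact set of full-support distributions, $q\mapsto\Vopt(q)$ has nonempty convex values and a compact graph.
At a full-support $q$, the supergradients of the concave function $H$ on $\DeltaY$ are, up to additive constants, the vectors $s(v)$ with $v\in\Vopt(q)$.
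\end{lemma}

\begin{proof}
If $R_q(v)\le R_q(0)$ and $x$ has the lowest score, then $S(v,x)\le\max_zS(0,z)/q_x$.
By (M2), this bounds $\max v-\min v$ uniformly on the compact set.
Continuity and convexity give the first assertion.
Locally, $H$ is therefore a minimum of a compact family of linear functions.
By Danskin's theorem, its superdifferential is the convex hull of $s(\Vopt(q))$, up to constants.
A positive combination of the convex functions $S(\cdot,x)$ is constant on $\Vopt(q)$, so each is affine there.
Thus $s(\Vopt(q))$ is already convex.
\end{proof}

\begin{lemma}[Truncation inequality]
\label{lem:truncation}
Let $v\in\Vopt(q)$, $v'\in V$, and $y\in\Y$.
Put $u=v-v'$ and $W=\{z:u_z>u_y\}$.
If $W=\varnothing$ or $V=\R^\Y$, then
\[
  \sum_{x\in W\cup\{y\}}q_x\bigl(S(v',x)-S(v,x)\bigr)\ge0.
\]
\end{lemma}

\begin{proof}
For $W=\varnothing$ this is (M1).
Otherwise shift $v'$ so that $u_y=0$, and let $\bar v$ be the coordinate-wise minimum of $v$ and $v'$.
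The vector $\bar v-v$ is maximal at every $x\notin W$, so $S(\bar v,x)\le S(v,x)$ for those $x$.
The vector $\bar v-v'$ is maximal at every $x\in W\cup\{y\}$, so $S(\bar v,x)\le S(v',x)$ for those $x$.
Insert the second bound on $W\cup\{y\}$, and the first elsewhere, into $R_q(v)\le R_q(\bar v)$.
\end{proof}

\section{The self-tie obstruction}

A distribution $\pi$ is a \emph{self-tie} if its support equals $\Bayes(\pi)$.
A task is \emph{balanced} if it has a self-tie of full support.
For example, an untilted loss with constant row sums is balanced by the uniform distribution.

\begin{theorem}[Self-tie obstruction]
\label{thm:obstruction}
Let $\pi$ be a self-tie with support $B$, and suppose that $L$ does not have negative type on $B$.
Let $\mathcal S$ be one of the following classes:
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
  \item all margin surrogates on $\R^\Y$, provided that $L$ is nondegenerate on $B$;
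  \item all margin surrogates on $V_{\min}$, provided that $B=\Y$;
  \item all margin surrogates on any score space with $0\in\Vopt(\pi)$, provided that $B=\Y$.
\end{enumerate}
Then every neighborhood of $\pi$ contains a compact set $K$ of full-support distributions for which there is an $\eps>0$ such that no member of $\mathcal S$ is $\eps$-accurate on $K$.
\end{theorem}

\begin{proof}
\emph{Step 1: a quadratic form.}
Let $P$ be the orthogonal projection onto $T_B$; it restricts a vector to $B$ and subtracts its mean there.
Let $A$ be the symmetric operator $PL$ on $T_B$.
Define $J:T\to T_B$ by $J=A^{-1}PL$ in case (a), and as the identity in cases (b) and (c).
In all cases, $J$ is the identity on $T_B$ and $PLJ=PL$ on $T$.
For $\delta\in T$, set
\[
  E(\delta)=(J\delta)^\top L(J\delta),\qquad
  h(\delta)=LJ\delta-\ip{\pi}{LJ\delta}\one,\qquad
  N(\delta)=\max_{y\in B}|h_y(\delta)|.
\]
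The identity $PLJ=PL$ has two consequences.
On $B$, the vectors $h(\delta)$ and $L\delta$ differ by a constant.
Also, the derivative of $E$ at $\delta$ in a direction $\delta'\in T$ is
\[
  2\ip{J\delta}{LJ\delta'}=2\ip{J\delta}{L\delta'}=2\ip{h(\delta)}{\delta'}.
\]
By hypothesis, $\lambda=\max\{E(\delta):\delta\in T,\ |\delta|=1\}$ is positive.

Let $\pi_\circ=\min_{y\in B}\pi_y$.
There is a constant $C\ge1$ such that, for all $\delta\in T$,
\begin{equation}
  \|h\|_\infty\le CN,\qquad E\le CN^2,\qquad
  \min_Bh\le-\pi_\circ N,\qquad \max_Bh-\min_Bh\ge N.
  \label{eq:norms}
\end{equation}
The last two inequalities follow from $\ip{\pi}{h}=0$.
In case (a), the first two hold because $N$ is a norm of $J\delta$.
When $B=\Y$, we have $\|h\|_\infty=N$ and $E=\ip{Ph}{A^+Ph}$, where $A^+$ is the pseudoinverse.

\emph{Step 2: choice of constants.}
Put
\[
  \theta=\frac{\pi_\circ^2}{14C},\qquad
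  \gamma=\min\Bigl\{\frac\lambda2,\frac{\theta^2}{32C}\Bigr\}.
\]
There are full-support distributions $q^0$ arbitrarily close to $\pi$ with $\Bayes(q^0)=B$.
Namely, take $q^0=\pi+\tau(\delta^0-J\delta^0)$ with $\delta^0=\one/k-\pi$ and small $\tau>0$.
When $B=\Y$, this is $\pi$ itself.
Choose $q^0$ and $\rho>0$ so that
\[
  K=\{q^0+\delta:\delta\in T,\ |\delta|\le2\rho\}
\]
lies in the given neighborhood, and every $q\in K$ has full support, $\Bayes(q)\subseteq B$, and $\|q-\pi\|_1\le\theta$.
Let $N_0=\rho\sqrt{\gamma/(8C)}$.

In cases (a) and (b), $PL$ maps $T$ onto $F=PV$.
In (a) this follows from invertibility of $A$; in (b), from $P\ell_q=PL(q-\pi)$.
In these cases fix a linear map $D:F\to T$ with $PLDw=-w$.

Now choose $\eps>0$ so that
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
  \item $r_q(z)>\eps$ for all $q\in K$ and $z\notin B$;
  \item $\eps<\pi_\circ N_0/4$;
  \item $2\sqrt k\,\eps\,\|D\|\le\rho$ in cases (a) and (b).
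\end{enumerate}
None of these choices involves a surrogate.
Suppose, for a contradiction, that $S\in\mathcal S$ is $\eps$-accurate on $K$.
By (i), all maximizers of optimal scores at distributions in $K$ belong to $B$.

\emph{Step 3: an optimal score that ties all of $B$.}
We claim that there are $q^1$ and $v^1$ with
\begin{equation}
  |q^1-q^0|\le\rho,\qquad v^1\in\Vopt(q^1),\qquad\argmax v^1=B.
  \label{eq:anchor}
\end{equation}
In case (c), take $q^1=\pi$ and $v^1=0$.
Otherwise let $U$ be the closed ball of radius $2\sqrt k\,\eps$ about the origin in $F$.
For $w\in U$ put $q(w)=q^0+Dw$, so that $\ell_{q(w)}$ equals $-w$ plus a constant on $B$.
Let $U'$ be a closed ball in $F$ containing all the sets $P\Vopt(q(w))$.
By Lemma~\ref{lem:regularity}, the correspondence
\[
  (w,u)\longmapsto\Bigl(\argmin_{w'\in U}\ip{u}{w'}\Bigr)\times P\Vopt(q(w))
\]
on $U\times U'$ has a closed graph and nonempty convex values.
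Kakutani's fixed-point theorem gives $w\in U$ and $v^1\in\Vopt(q(w))$ such that $w$ minimizes $\ip{Pv^1}{\cdot}$ over $U$.

If $Pv^1\ne0$, then $w$ is a negative multiple of $Pv^1$ on the boundary of $U$.
A maximizer of $v^1$ then minimizes $w$ on $B$, and has regret at least
\[
  \max_Bw-\min_Bw\ge|w|/\sqrt k=2\eps.
\]
This is excluded.
Hence $v^1$ is constant on $B$, and \eqref{eq:anchor} holds with $q^1=q(w)$.

Accuracy at $q^1$ implies that $\ell_{q^1}$ varies by at most $\eps$ on $B$.
Consequently,
\begin{equation}
  r_{q^1+\delta}(y)\ge h_y(\delta)-\min_Bh(\delta)-\eps
  \qquad(y\in B,\ \delta\in T,\ |\delta|\le\rho).
  \label{eq:regret-h}
\end{equation}

\emph{Step 4: a constrained maximum.}
For $\delta\in T$ with $|\delta|\le\rho$, define
\[
  \Phi(\delta)=R_{q^1+\delta}(v^1)-H(q^1+\delta),\qquad
  \widetilde E(\delta)=E(\delta)-\frac{\gamma|\delta|^4}{\rho^2}.
\]
The function $\Phi$ is continuous, convex, and nonnegative, with $\Phi(0)=0$.
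For $t\ge0$, let
\[
  m(t)=\max\{\widetilde E(\delta):|\delta|\le\rho,\ \Phi(\delta)\le t\}.
\]
This nondecreasing function is right-continuous by compactness.
It is left-continuous because $\Phi(\tau\delta)\le\tau\Phi(\delta)$ for $\tau\in[0,1]$.

If $\Phi(\delta)=0$, then $v^1$ is optimal at $q^1+\delta$, so all of $B$ has regret at most $\eps$ there.
Equations \eqref{eq:norms} and \eqref{eq:regret-h} give $N(\delta)\le2\eps<N_0$.
Thus $m(0)<CN_0^2=\gamma\rho^2/8$.
For large $t$, on the other hand, $m(t)\ge(\lambda-\gamma)\rho^2\ge\gamma\rho^2$.
We can therefore fix $t>0$ with $m(t)=\gamma\rho^2/8$, and a point $\delta$ attaining this maximum.
From now on, $h$ and $N$ are evaluated at this $\delta$, and $q=q^1+\delta$.

The quartic term keeps $\delta$ off the boundary of the ball.
Indeed, if $|\delta|=\rho$, then $E(\delta)\ge\gamma\rho^2$, and the feasible point $\delta/2$ would satisfy
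\[
  \widetilde E(\delta/2)\ge\frac{\gamma\rho^2}{4}-\frac{\gamma\rho^2}{16}>m(t).
\]
Moreover, $E(\delta)\ge\gamma\rho^2/8$ gives $N\ge N_0$.
Up to an additive constant, half the gradient of $\widetilde E$ at $\delta$ is
\begin{equation}
  d=h-\frac{2\gamma|\delta|^2}{\rho^2}\,\delta,
  \qquad
  \|d-h\|_\infty\le2\gamma\rho=\sqrt{32C\gamma}\,N_0\le\theta N.
  \label{eq:gradient}
\end{equation}
Since $h$ varies by at least $N$ and $\theta<1/2$, the vector $d$ is not constant.
The gradient is therefore a nonzero outward normal to $\{\Phi\le t\}$ in $T$, and in particular $\Phi(\delta)=t$.
At a level above the minimum of a convex function, the normal cone of a sublevel set is generated by the subdifferential \citep[Corollary~23.7.1]{rockafellar1970}.
By Lemma~\ref{lem:regularity}, there are $v\in\Vopt(q)$, $a>0$, and $\mu\in\R$ with
\[
  g:=a\bigl(s(v^1)-s(v)\bigr)=d+\mu\one.
\]

\emph{Step 5: the score $v$ is decoded incorrectly.}
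Optimality of $v^1$ at $q^1$ gives $\ip{q^1}{g}\le0$.
Using $\ip{\pi}{h}=0$, \eqref{eq:norms}, and \eqref{eq:gradient}, we obtain
\[
  \mu\le-\ip{q^1-\pi}{h}-\ip{q^1}{d-h}\le2C\theta N.
\]
It follows that
\begin{equation}
  g_z\le h_z+3C\theta N\le2CN\qquad(z\in\Y).
  \label{eq:g-bound}
\end{equation}
Let $y\in\argmax v\subseteq B$, and apply Lemma~\ref{lem:truncation} with $v'=v^1$.
As $v^1$ is constant on $B$, the set $W$ of that lemma is disjoint from $B$.
In particular, it is empty in cases (b) and (c), so the lemma applies in every case.
Since $q(W)\le\theta$, it yields $q_yg_y\ge-2C\theta N$.
Now $q_y\ge\pi_\circ/2$, so \eqref{eq:g-bound} gives
\[
  h_y\ge-\frac{4C\theta N}{\pi_\circ}-3C\theta N
  \ge-\frac{7C\theta N}{\pi_\circ}=-\frac{\pi_\circ N}{2}.
\]
Finally, \eqref{eq:norms}, \eqref{eq:regret-h}, and (ii) imply
\[
  r_q(y)\ge\frac{\pi_\circ N_0}{2}-\eps>\eps,
\]
contradicting accuracy at $q\in K$.
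\end{proof}

\begin{corollary}[Exact local criterion]
\label{cor:local}
Let $\pi$ be a self-tie on whose support $B$ the loss is nondegenerate.
Some margin surrogate on $\R^\Y$ is $0$-accurate on the full-support distributions in a neighborhood of $\pi$ if and only if $L$ has negative type on $B$.
\end{corollary}

\begin{proof}
Necessity is Theorem~\ref{thm:obstruction}(a).
For sufficiency, define $E$ and $h$ as in Step~1.
Now $E$ is concave, so $\Omega(p)=-\frac12E(p-\pi)+Mp(\Y\setminus B)$ is convex on $\DeltaY$.
The Fenchel--Young loss
\[
  S(v,x)=\max_{p\in\DeltaY}\{\ip vp-\Omega(p)\}+\Omega(e_x)-v_x
\]
is a margin surrogate whose optimal scores at $q$ are the subgradients of $\Omega$ at $q$.
At full support, they equal $-h(q-\pi)-M\one_{\Y\setminus B}$ up to a constant.
For large $M$, their maximizers are the minimizers of $\ell_q$ within $B$.
These are Bayes outputs when $q$ is near $\pi$.
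\end{proof}

\section{Classifications by negative type}

We first record the positive result, and then combine it with the obstruction in three settings.

\subsection{Losses of negative type can be repaired}

\begin{proposition}[Quadratic-entropy surrogate]
\label{prop:positive}
Let $L$ have negative type.
For every tilt $\kappa$ and every score space,
\[
  S_Q(v,x)=\max_{p\in\DeltaY}\Bigl\{\ip{v+\kappa}{p}+\tfrac12p^\top Lp\Bigr\}-v_x-\kappa_x
\]
is a margin surrogate that fits separable data and is consistent at full support.
More precisely, if $y\in\argmax v$, $y^\star\in\Bayes(q)$, and $L_{\max}$ is the largest entry of $L$, then
\begin{equation}
  R_q(v)-H(q)\ge\min\Bigl\{\frac{r_q(y)^2}{4L_{\max}},\ \frac{q_{y^\star}r_q(y)}2\Bigr\}.
  \label{eq:comparison}
\end{equation}
\end{proposition}

\begin{proof}
Convexity and (M1) are immediate, and taking $p$ to be a vertex gives nonnegativity and (M2).
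Expanding around $q$,
\[
  R_q(v)-\tfrac12q^\top Lq
  =\max_{p\in\DeltaY}\Bigl\{\ip{v+\ell_q}{p-q}+\tfrac12(p-q)^\top L(p-q)\Bigr\}.
\]
The right side is nonnegative, and by negative type it vanishes at $v=-\ell_q\in V$.
It therefore equals $R_q(v)-H(q)$.
For $0\le t\le q_{y^\star}$, the choice $p=q+t(e_y-e_{y^\star})$ bounds it below by $tr_q(y)-t^2L_{\max}$.
Taking $t=\min\{q_{y^\star},r_q(y)/(2L_{\max})\}$ proves \eqref{eq:comparison}, and hence consistency.

At $q=e_x$, inequality \eqref{eq:comparison} bounds $S_Q(v,x)$ away from zero unless $\argmax v=\{x\}$.
Conversely, $S_Q(-\ell_{e_x},x)=0$, so by (M1) the loss vanishes at all large multiples of a score whose unique maximizer is $x$.
Thus $S_Q$ fits separable data.
\end{proof}

In particular, the Hamming-cube failure found in \citep{fei2026} disappears after a change of surrogate.

\subsection{All finite metrics}

\begin{theorem}[Metric classification]
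\label{thm:metric}
For a finite metric $L$ and unrestricted scores, the following are equivalent:
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
  \item $L$ has negative type;
  \item every tilt of $L$ has a convex surrogate that fits separable data and is consistent at full support;
  \item every tilt of $L$ has a margin surrogate that is consistent at full support;
  \item for every tilt and every $\eps>0$, some margin surrogate is $\eps$-accurate on all full-support distributions.
\end{enumerate}
\end{theorem}

\begin{proof}
Propositions~\ref{prop:positive} and~\ref{prop:separable} give (i)$\Rightarrow$(ii)$\Rightarrow$(iii), and (iii)$\Rightarrow$(iv) is trivial.

Suppose that (i) fails, and fix $y_0\in\Y$.
Among the vectors $e_y-e_{y_0}$, choose a basis of $T$ modulo the radical of the form $L$.
Let $B$ consist of $y_0$ and the chosen outputs.
Then $T_B$ is a complement of the radical, so $L$ is nondegenerate and not of negative type on $B$.
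Let $\pi$ be uniform on $B$, let $f=L\pi>0$, and for small $\tau>0$ set
\[
  \kappa_y=-f_y\quad(y\in B),\qquad
  \kappa_y=-(1-\tau)f_y\quad(y\notin B).
\]
Then $\ell_\pi$ vanishes on $B$ and is positive elsewhere, so $\pi$ is a self-tie.

It remains to check that $L(y,x)+\kappa_y-\kappa_x>0$ for $y\ne x$.
Averaging triangle inequalities over $\pi$ gives $f_y-f_x\le L(y,x)$, and the inequality is strict when $y\in B$.
This settles the case $y\in B$ for small $\tau$.
If $y\notin B$, the cost is at least $\tau f_y$ when $x\in B$, and at least $\tau L(y,x)$ when $x\notin B$.
Thus $\kappa$ defines a tilt, and Theorem~\ref{thm:obstruction}(a) shows that (iv) fails.
\end{proof}

\subsection{A single task}

For a group $\Gamma$ of permutations of $\Y$ preserving $V$, call $S$ \emph{invariant} if $S(v\circ\sigma^{-1},\sigma x)=S(v,x)$ for all $\sigma\in\Gamma$.

\begin{theorem}[Balanced and homogeneous tasks]
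\label{thm:balanced}
\leavevmode
\begin{enumerate}[label=(\alph*),leftmargin=2.2em]
  \item A balanced task has a margin surrogate on $V_{\min}$ that is consistent at full support if and only if $L$ has negative type.
  \item Let $\kappa=0$, and let a transitive group preserve $L$ and the score space $V$. There is an invariant margin surrogate on $V$ that is consistent at full support if and only if $L$ has negative type.
\end{enumerate}
In either part, if negative type fails, there is an $\eps>0$ for which no surrogate in the class is $\eps$-accurate on all full-support distributions.
\end{theorem}

\begin{proof}
Sufficiency follows from Proposition~\ref{prop:positive}, since $S_Q$ inherits the symmetries of the task.
The negative assertions for (a) are Theorem~\ref{thm:obstruction}(b).
In (b), the uniform distribution $\pi$ is a self-tie.
Averaging an element of $\Vopt(\pi)$ over the group gives a constant minimizer, so $0\in\Vopt(\pi)$.
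Theorem~\ref{thm:obstruction}(c) applies.
\end{proof}

If $L$ is nondegenerate on $\Y$, then $V_{\min}=\R^\Y$, and part (a) concerns unrestricted scores.

For a familiar subclass of surrogates, no balance assumption is needed.
Call $S$ \emph{fully active} if each $S(\cdot,x)$ has at zero a subgradient of the form
\[
  u\longmapsto\sum_{z\ne x}a_{xz}(u_z-u_x),\qquad a_{xz}>0.
\]
This holds for the CRF, softmax-margin, and Weston--Watkins losses, and for sums of pairwise logistic or exponential penalties with positive weights.

\begin{theorem}[Fully active surrogates]
\label{thm:active}
On any score space, a task has a fully active margin surrogate that is consistent at full support if and only if it is balanced and $L$ has negative type.
For $\kappa=0$, this means that $L(y,x)=|a_y-a_x|^2$ for points $a_y$ on a sphere whose center lies in the relative interior of their convex hull.
\end{theorem}

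\begin{proof}
The Markov chain with rates $a_{xz}$ has a stationary distribution $\pi$ of full support.
The $\pi$-average of the displayed subgradients is zero, so $0\in\Vopt(\pi)$.
Consistency gives $\Bayes(\pi)=\Y$, and Theorem~\ref{thm:obstruction}(c) then gives negative type.

Conversely, let $\pi$ be a self-tie of full support and let $L$ have negative type.
At $v=0$, the concave objective defining $S_Q$ has the constant gradient $\ell_\pi$ at $p=\pi$, so $\pi$ maximizes it.
Hence $\pi-e_x$ is a subgradient of $S_Q(\cdot,x)$ at zero, and we may take $a_{xz}=\pi_z$.

For the last assertion, put $\bar a=\sum_x\pi_xa_x$.
Then $(L\pi)_y$ equals $|a_y-\bar a|^2$ plus a constant, and the points $\bar a$ arising from full-support $\pi$ form the relative interior of the convex hull.
\end{proof}

\section{Full-support counterexamples for every margin surrogate}
\label{sec:examples}

From here on, $\kappa=0$ and $V=\R^\Y$.
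Call $L$ \emph{obstructed} if it has a self-tie on whose support it is nondegenerate and not of negative type.
By Theorem~\ref{thm:obstruction}(a), an obstructed loss has no margin surrogate that is consistent at full support, and none that is $\eps$-accurate there for small $\eps$.

\subsection{Bipartite graphs and permutations}

\begin{proposition}[Six-point obstruction]
\label{prop:k33}
The shortest-path metric of a connected bipartite graph containing $K_{3,3}$ is obstructed.
This includes $K_{m,n}$ for $m,n\ge3$, and Cayley distance on the permutations of at least three items.
\end{proposition}

\begin{proof}
Let $\pi$ be uniform on the vertex set $B$ of the $K_{3,3}$.
Each vertex of $B$ has risk $7/6$.
Any other vertex is at distance at least one from three of them and at least two from the others, so its risk is at least $9/6$.
Thus $\pi$ is a self-tie.
On $T_B$, the form $L$ has eigenvalue $-2$ with multiplicity four, and eigenvalue $1$ on the difference of the indicators of the two sides.

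Cayley distance is the metric of the graph joining permutations that differ by one transposition.
That graph is bipartite by parity, and the six permutations of three fixed items span a $K_{3,3}$.
\end{proof}

\subsection{Edit distance}

\begin{theorem}[Edit distance is obstructed]
\label{thm:edit}
Let $|\Sigma|\ge8$ and $n\ge3$.
Levenshtein distance on $\Sigma^n$, with unit costs for insertions, deletions, and substitutions, is obstructed.
\end{theorem}

\begin{proof}
First let $n=3$ and put $G(z,x)=3-L(z,x)$.
An alignment using an insertion also uses a deletion.
Hence, if $z$ and $x$ agree in some position, $G(z,x)$ is the number of such positions.
If they agree nowhere, $G(z,x)$ equals one when $z_1z_2=x_2x_3$ or $z_2z_3=x_1x_2$, and zero otherwise.

Choose eight letters $a_1,a_2,b_1,b_2,c_1,c_2,d_1,d_2$, and let $B$ consist of the sixteen strings
\[
  a_ib_ic_j,\qquad b_ic_jd_j,\qquad c_jd_ja_i,\qquad d_ja_ib_i
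  \qquad(i,j\in\{1,2\}).
\]
Index each of the four groups by $(i,j)$.
Let $X$ and $Z$ be the $4\times4$ indicator matrices of $i=i'$ and of $j=j'$, respectively.
The restriction of $G$ to $B$ is
\[
  G_B=\begin{pmatrix}
    2X+Z&I&0&X\\
    I&X+2Z&Z&0\\
    0&Z&X+2Z&I\\
    X&0&I&2X+Z
  \end{pmatrix},
\]
and all of its row sums equal nine.

The matrices $X$ and $Z$ have a common orthogonal eigenbasis, with eigenvalue pairs $(2,2)$, $(2,0)$, $(0,2)$, and $(0,0)$.
This splits $G_B$ into four $4\times4$ blocks.
The first three are strictly diagonally dominant with positive diagonal, and so are positive definite.
The last has eigenvalues $1,1,-1,-1$.
Since $\one$ is an eigenvector of $G_B$ with eigenvalue nine, $G_B$ is nondegenerate on $T_B$ and has negative directions there.
The forms $L$ and $-G_B$ agree on $T_B$.
Thus $L$ is nondegenerate and not of negative type on $B$.

Next we show that the uniform distribution on $B$ is a self-tie.
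Any letter occurs at any given position in at most two members of $B$.
A two-letter word $w$ occurs equally often as a prefix and as a suffix of members of $B$, say $\nu(w)$ times.
Here $\nu(a_ib_i)=\nu(c_jd_j)=2$ and $\nu(b_ic_j)=\nu(d_ja_i)=1$, and $\nu$ vanishes on all other words.
For every $z\in\Sigma^3$,
\[
  \sum_{x\in B}G(z,x)\le6+\nu(z_1z_2)+\nu(z_2z_3).
\]
If both values of $\nu$ are positive, then $z\in B$.
The sum is therefore at most eight outside $B$, while it equals nine on $B$.

For $n>3$, append one fixed word $w$ of length $n-3$ to all members of $B$.
Deleting the last letter from each of two strings never increases their edit distance \citep{ukkonen1985}.
Hence distances within $B$ are unchanged, and $L(zw',xw)\ge L(z,x)$ for $z\in\Sigma^3$, $w'\in\Sigma^{n-3}$, and $x\in B$.
If $z\in B$ and $w'\ne w$, the inequality is strict at $x=z$.
The sixteen extended strings are therefore again exactly the Bayes outputs.
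\end{proof}

\subsection{Typical cost matrices}

\begin{proposition}[Random losses are obstructed]
Let the entries of $L$ above the diagonal be independent and uniform on $(0,1)$.
Then $L$ is obstructed with probability tending to one as $k\to\infty$.
\end{proposition}

\begin{proof}
Consider four points split into two pairs, with loss $3$ within each pair and $1$ across.
The uniform distribution equalizes their risks, and the eigenvalues on zero-sum vectors are $-3,-3,1$.
There is thus a $\tau\in(0,1)$ such that, after any symmetric change of at most $\tau$ in each off-diagonal entry, the form remains nondegenerate and not of negative type, and some distribution with all masses at least $1/5$ equalizes the four risks.

Put $t=k^{-1/3}$.
Call a four-element set \emph{marked} if its losses, divided by $t$, form such a perturbed pattern.
The number $M$ of marked sets has mean $\Theta(k^4t^6)=\Theta(k^2)$.
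Only sets sharing two, three, or four points are dependent, so
\[
  \operatorname{Var}M=O(k^6t^{11}+k^5t^9+k^4t^6)=o(k^4).
\]
By Chebyshev's inequality, $M\ge\frac12\mathbb EM$ with probability tending to one.

The equalizing distribution of a marked set gives its members risk at most $4t$.
It is a self-tie unless some outside output has loss at most $20t$ to all four members.
That event is independent of the marking and has probability at most $k(20t)^4=o(1)$.
By Markov's inequality, it occurs for fewer than $\frac12\mathbb EM$ marked sets with probability tending to one.
\end{proof}

\section{Consequences for comparison inequalities}

Excess-risk guarantees are usually derived from a \emph{comparison inequality}
\begin{equation}
  r_q(y)\le\zeta\bigl(R_q(v)-H(q)\bigr)\quad\text{for }y\in\argmax v,
  \qquad\text{where }\lim_{t\downarrow0}\zeta(t)=\zeta(0)=0.
  \label{eq:zeta}
\end{equation}
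The obstruction rules this out regardless of how ties are treated.

\begin{corollary}[No comparison inequality]
\label{cor:comparison}
If $L$ is obstructed, no margin surrogate satisfies \eqref{eq:zeta}.
This remains true when $q$ is restricted to full-support distributions with a unique Bayes output, and $v$ to scores with a unique maximizer.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:obstruction} gives a full-support $q$, a score $v\in\Vopt(q)$, and $y\in\argmax v$ with $r_q(y)>0$.
Fix $y^\star\in\Bayes(q)$.
For $0<\tau<1$, the distribution $(1-\tau)q+\tau e_{y^\star}$ has full support and the unique Bayes output $y^\star$, and $v+\tau e_y$ has the unique maximizer $y$.
As $\tau\to0$, the surrogate excess risk tends to zero while the regret of $y$ tends to $r_q(y)$.
\end{proof}

The max-min margin loss shows how this can go unnoticed.
At full support, its optimal scores are, up to constants, the convex combinations of the vectors $-Le_y$ with $y\in\Bayes(q)$ \citep[Equation~(11)]{nowak2022}.
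Each of these extreme scores is decoded correctly, but their averages need not be.
On $K_{3,3}$, give mass $1/9$ to each vertex of the first side and $2/9$ to each vertex of the second.
The risks on the two sides are $10/9$ and $11/9$, so the first side is the Bayes set.
The average of its three extreme scores is $-4/3$ on the first side and $-1$ on the second.
All of its maximizers are non-Bayes, contrary to the argmax assertion following that equation in \citep{nowak2022}.
By Proposition~\ref{prop:k33}, no smoothing or other modification within the class of margin surrogates removes all such errors.

\section{Discussion}

Full-support failures of the SSVM have two different causes.
For losses of negative type, including Hamming and Kendall distances, the surrogate is responsible and can be replaced.
For obstructed losses, including fixed-length edit distance and Cayley distance, convexity, success on separable data, and argmax consistency at full support are incompatible.
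One of these requirements has to be dropped, for instance by using a loss-dependent decoder.

The results have three limitations.
First, we do not classify individual unbalanced tasks over all margin surrogates, and negative type is not necessary there.
For $L(y,x)=(y-x)^4$ on $\{0,1,2\}$, only adjacent outputs can tie for Bayes optimality, and the description of the max-min minimizers above shows that they are all decoded correctly at full support.
Second, the set of distributions at which exact minimizers fail can have measure zero, as it does for the max-min loss, although Corollary~\ref{cor:comparison} shows that removing Bayes ties does not restore uniform guarantees.
Third, our regret bound is independent of the surrogate but may be very small for large tasks.
Its true order for edit distance remains open.

\end{document}
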